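\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Sharp Growth Exponent for the Number of Linear Regions of Ternary ReLU Regression Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ternary neural networks (NNs), whose weights and biases lie in $\{-1,0,+1\}$, are cheap to store and evaluate, and it is natural to ask how much expressivity they give up. For ReLU NNs with $d$ inputs, width $n$ and real weights, the maximum number of linear regions grows by a factor of order $n^d$ per layer. For ternary NNs, Nakahara, Kobayashi and Matsushima obtained a factor of order $n^{d/2}$. In this paper, we prove that the true factor has order $n^{\alpha}$ with $\alpha=d(d+1)/(d+2)$. Specifically, at depth $L$ the maximum lies between $(cn^\alpha)^{L-2}$ and $Cn^{\alpha(L-1)}$, where $c$ and $C$ depend only on $d$. Consequently, to match deep NNs with real weights, it is asymptotically necessary and sufficient to raise the width to the power $(d+2)/(d+1)$ or, at equal width, to multiply the depth by that number. We also determine the growth factor for integer weights of any bounded size, and give a second lower bound with explicit constants.
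\end{abstract}

\section{Introduction}

The cost of running a neural network (NN) depends heavily on the precision of its parameters. Networks with binary or ternary weights replace multiplications by additions, and they perform well in practice \citep{hubara,ma}. This raises the question of which functions are lost when the parameters are restricted so severely.

One line of work answers this question in terms of approximation error \citep{ding,beknazaryan,ou}. Another measure of expressivity is the number of linear regions. For ReLU NNs with real weights, a fixed number $d$ of inputs and width $n$, its maximum grows by a factor of order $n^d$ per layer \citep{montufar,raghu,serra}. \citet{nakahara} studied this quantity for ternary NNs. They simulated each layer of the construction of \citet{montufar} by two ternary layers, which gives a factor of order $n^{d/2}$ per layer. Up to constant factors in the width, squaring the width or doubling the depth therefore compensates for ternary weights. To our knowledge, theirs is the best previous lower bound, and it was not known whether any loss in the exponent is necessary.

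Our main contribution is to determine the exponent for every $d$. We prove that the maximum number $R_1(n,L)$ of linear regions of a ternary ReLU NN of width $n$ and depth $L$ satisfies
\[
 (cn^{\alpha})^{L-2}\le R_1(n,L)\le Cn^{\alpha(L-1)},\qquad
 \alpha=\frac{d(d+1)}{d+2}=d-1+\frac{2}{d+2}.
\]
Thus a loss is unavoidable, but it is less than $1$ in the exponent, where the earlier bound loses $d/2$. The upper bound comes from counting vertices of lattice polytopes. The lower bound comes from a network in which a single layer performs one step of a multidimensional continued fraction algorithm. The same proof covers integer weights of any bounded size. Since the constant $c$ is very small, we also prove a fully explicit bound with exponent $d-1$ per layer.

Section 2 fixes the definitions, and Section 3 states the earlier results that we use or improve. Section 4 contains the theorems and their proofs, except for one number-theoretic lemma, which is proved in the Appendix. Section 5 describes what remains open.

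\section{Preliminaries}

We use the network model of \citet{nakahara}, and write $\sigma(t)=\max\{0,t\}$.

\begin{definition}[Neural networks]
A ReLU Regression NN of depth $L\ge2$ and width $n$ is a function
\[
 \bm F_{\bm\theta}=\bm f^{(L)}\circ\bm g\circ\bm f^{(L-1)}\circ\dots\circ\bm g\circ\bm f^{(1)}:\R^{n_0}\to\R^{n_L},
\]
where each $\bm f^{(l)}:\R^{n_{l-1}}\to\R^{n_l}$ is affine, $n_1=\dots=n_{L-1}=n$, and $\bm g$ applies $\sigma$ to each coordinate. The layers $1,\dots,L-1$ are called hidden. The weights $\bm\theta$ are all coefficients of the maps $\bm f^{(l)}$, biases included. The NN is ternary if every weight lies in $\{-1,0,1\}$.
\end{definition}

Throughout, $d=n_0$. Coordinates in $\R^{d+1}$ are numbered $0,\dots,d$, the closed nonnegative orthant is $\R^{d+1}_+$, and $\tilde{\bm x}=(1,x_1,\dots,x_d)^\top$. A square matrix is \emph{unimodular} if it has integer entries and determinant $\pm1$.

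\begin{definition}[Linear regions]
A linear region of a continuous piecewise linear function $\bm F$ on $\R^d$ is a maximal nonempty connected open set on which $\bm F$ is affine. The set of linear regions is denoted by $\mathcal L(\bm F)$.
\end{definition}

See \citet{stargalla} for a comparison of the definitions in use. If $\R^d$ is covered by $T$ closed convex sets on each of which $\bm F$ is affine, then $|\mathcal L(\bm F)|\le T$. Indeed, every linear region meets the interior of one of these sets and hence contains that interior, and distinct linear regions are disjoint.

For a positive integer $M$, let $R_M(n,L)$ be the maximum of $|\mathcal L(\bm F_{\bm\theta})|$ over integer weights in $[-M,M]$. Thus $R_1$ refers to ternary NNs. Let $R_\R(n,L)$ be the maximum over real weights. All our bounds hold for every output dimension $n_L\ge1$. In constructions we describe one output and at most $n$ nodes per layer, and give all other nodes zero weights.

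\section{Previous Studies}

For real weights, the growth factor is known up to a constant depending on $d$.

\begin{proposition}[Real weights \citep{montufar,raghu,serra}]\label{prop:real}
Let $p=\lfloor n/d\rfloor$. Then
\[
 p^{d(L-1)}\le R_\R(n,L)\le (n+1)^{d(L-1)}.
\]
\end{proposition}

The lower bound is obtained by composing sawtooth maps, each of which folds $p^d$ small cubes onto the unit cube. The upper bound holds because a ReLU layer cuts each existing convex cell by at most $n$ hyperplanes, and so into at most $\sum_{j\le d}\binom nj\le(n+1)^d$ cells.

The result that we improve is the following.

\begin{proposition}[Ternary weights {\citep[Theorem 1]{nakahara}}]\label{prop:nkm}
Let $q=\lfloor n/(2(d+1))\rfloor$, and let $L'$ be the largest odd integer not exceeding $L$. If the activation in the odd-numbered layers is replaced by the identity, then some ternary NN of width $n$ and depth $L$ has at least $q^{d(L'-1)/2}$ linear regions.
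\end{proposition}

Those authors also observe that the identity layers can be replaced by ReLU layers of twice the width. Their alternating architecture has only $(L'-1)/2$ ReLU layers, and hence at most $(n+1)^{d(L'-1)/2}$ linear regions. A larger exponent therefore requires the other layers to create regions as well.

Our upper bound uses the correspondence between ReLU NNs and Newton polytopes \citep{zhang,charisopoulos}. For integer weights these are lattice polytopes, that is, their vertices have integer coordinates. \citet{haase} exploited this fact to prove depth lower bounds. We combine it with a classical theorem, which in the plane goes back to work of \citet{jarnik}.

\begin{proposition}[Vertices of lattice polytopes \citep{andrews}]\label{prop:andrews}
For every $D\ge2$ there is a constant $\kappa_D$ such that a lattice polytope in $\R^D$ of volume $V>0$ has at most $\kappa_DV^{(D-1)/(D+1)}$ vertices.
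\end{proposition}

The exponent is attained by the convex hull of the integer points in a large ball \citep{barany}. This does not by itself give a lower bound for NNs, because the polytopes would have to be produced within the prescribed width and depth.

\section{Main Results}

We begin with three tools for constructing NNs. The first is node duplication, as in \citet{nakahara}. If a layer contains $\lceil W/M\rceil$ copies of a node, then each node of the next layer can use its value with any integer coefficient in $[-W,W]$, through integer weights in $[-M,M]$.

The second tool is a version for cones of the folding argument of \citet{montufar}. For a finite set $\mathcal V\subset\R^{d+1}\setminus\{\bm0\}$, put
\[
 G_{\mathcal V}(\bm u)=\sum_{\bm a\in\mathcal V}\sigma(\bm a\cdot\bm u).
\]
A \emph{chamber} of $\mathcal V$ is the closure of a connected component of $\{\bm u:\bm a\cdot\bm u\ne0\text{ for all }\bm a\in\mathcal V\}$.

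\begin{lemma}[Counting linear regions by folding cones]\label{lem:count}
Let $\Omega\subset\{\bm u\in\R^{d+1}:u_0>0\}$ be an open cone. Let $\mathcal S$ be a finite set of invertible matrices such that the cones $\bm B\Omega$, $\bm B\in\mathcal S$, are pairwise disjoint subsets of $\Omega$. Suppose that at least $T$ chambers $Q$ of $\mathcal V$ satisfy $Q\setminus\{\bm0\}\subset\Omega$. Let $k\ge0$, and let $F:\R^d\to\R$ be a continuous piecewise linear function such that
\begin{equation}\label{eq:fold}
 F(\bm x)=G_{\mathcal V}(\bm E^{-1}\tilde{\bm x})
 \quad\text{whenever }\bm E=\bm B_1\cdots\bm B_k,\ \ \bm B_1,\dots,\bm B_k\in\mathcal S,\ \ \tilde{\bm x}\in\bm E\Omega,
\end{equation}
where the empty product is the identity. Then $|\mathcal L(F)|\ge T|\mathcal S|^k$.
\end{lemma}

\begin{proof}
By induction on $k$, the cones $\bm E\Omega$ belonging to different sequences $(\bm B_1,\dots,\bm B_k)$ are pairwise disjoint subsets of $\Omega$. Fix a sequence and one of the $T$ chambers $Q$, and put
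\[
 U=\{\bm x:\tilde{\bm x}\in\bm EQ\},\qquad O=\{\bm x:\tilde{\bm x}\in\bm E\Omega\}.
\]
Then $U$ is closed and convex, $O$ is open, and $U\subset O$. The interior of $U$ is nonempty, because $\bm EQ$ is a full-dimensional cone whose nonzero points have positive $0$-th coordinate.

Let $\gamma$ be the linear function that agrees with $G_{\mathcal V}$ on $Q$, and let $\varepsilon_{\bm a}$ be the sign of $\bm a\cdot\bm u$ in the interior of $Q$. Then $G_{\mathcal V}(\bm u)-\gamma(\bm u)=\sum_{\bm a}\sigma(-\varepsilon_{\bm a}\bm a\cdot\bm u)$, which vanishes exactly on $Q$. Hence, inside $O$, the function $F$ agrees with the affine function $\ell(\bm x)=\gamma(\bm E^{-1}\tilde{\bm x})$ exactly on $U$. So $U$ is both open and closed in $\{F=\ell\}$, and is a connected component of this set. Its interior is therefore a linear region of $F$. Different choices of the sequence and the chamber give sets $U$ with disjoint interiors.
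\end{proof}

The third tool is a large family of matrices that can be recognized row by row. For $d=1$, its model is the family of intervals between neighboring Farey fractions.

\begin{lemma}[Unimodular matrices with isolated rows]\label{lem:select}
There are an integer $K\ge1$ and a number $c_1>0$, depending only on $d$, for which the following holds. Let $m>K$ be an integer, and put
\[
 \lambda=m^d,\qquad \mathcal V=\{\bm a\in\Z^{d+1}:0<\|\bm a\|_\infty\le Km\}.
\]
Then there exist pairwise disjoint sets $\mathcal V_0,\dots,\mathcal V_d\subset\mathcal V$ and a finite set $\mathcal S$ of at least $c_1m^{d(d+1)}$ unimodular matrices with positive entries, with this property. For all $\bm B\in\mathcal S$, all nonzero $\bm v\in\bm B\R_+^{d+1}$ and all $0\le i\le d$, exactly one $\bm a\in\mathcal V_i$ satisfies
\begin{equation}\label{eq:window}
 0\le\lambda\,\bm a\cdot\bm v\le2v_0 .
\end{equation}
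This vector $\bm a$ is row $i$ of $\bm B^{-1}$, and it satisfies $\lambda\,\bm a\cdot\bm v\le v_0$.
\end{lemma}

The proof is given in Appendix~\ref{app}.

We now describe the idea of the lower bound. Folding with small integer weights shrinks the signal, so each layer needs finer thresholds than the previous one, and integer biases cannot supply them. Proposition~\ref{prop:nkm} deals with this by spending every second layer on amplification. We instead let the signal shrink and carry it at two scales, $\bm v$ and $\lambda\bm v$. The smaller copy supplies the thresholds for the larger one, so the test \eqref{eq:window} needs no multiplication by $\lambda$. One layer then tests all $O(m^{d+1})$ vectors of $\mathcal V$, and applies to both copies the matrix whose rows pass. Each node needs only $O(m)$ duplicates. Thus width $O(m^{d+2})$ produces on the order of $m^{d(d+1)}$ folds.

\begin{theorem}[The growth of the number of linear regions of ternary and bounded integer weight NNs]\label{thm:main}
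Let $d\ge1$ and $\alpha=d(d+1)/(d+2)$. There are constants $c,C>0$, depending only on $d$, such that for all $n\ge2$ and $L\ge2$,
\begin{equation}\label{eq:ternary}
 (c\,n^\alpha)^{L-2}\le R_1(n,L)\le C\,n^{\alpha(L-1)}.
\end{equation}
More generally, for every integer $M\ge1$,
\begin{equation}\label{eq:general}
 \bigl(c\min\{n^d,(nM)^\alpha\}\bigr)^{L-2}\le R_M(n,L)\le\min\bigl\{(n+1)^{d(L-1)},\ C(nM)^{\alpha(L-1)}\bigr\}.
\end{equation}
\end{theorem}

Since $\alpha<d$, it suffices to prove \eqref{eq:general}.

\begin{proof}[Proof of the lower bound]
The case $L=2$ is trivial, so let $L\ge3$ and $k=L-3$. Fix an integer $m>K$, to be chosen at the end, and take $\lambda$, $\mathcal V$, $\mathcal V_i$ and $\mathcal S$ from Lemma~\ref{lem:select}. Note that $\lambda\ge2$.

\emph{Step 1: the map computed by one layer.}
For $\bm a\in\mathcal V$ and $\bm v,\bm w\in\R^{d+1}$, define
\begin{align}
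 \phi_{\bm a}(\bm v,\bm w)&=\sigma(\bm a\cdot\bm v)-\sigma(\bm a\cdot\bm w-v_0)+\sigma(\bm a\cdot\bm w-\bm a\cdot\bm v-v_0),\label{eq:phi}\\
 \psi_{\bm a}(\bm v,\bm w)&=\sigma(\bm a\cdot\bm w)-2\sigma(\bm a\cdot\bm w-v_0)+\sigma(\bm a\cdot\bm w-2v_0).\label{eq:psi}
\end{align}
Define $\Phi(\bm v,\bm w)=(\bm v',\bm w')$ by
\[
 v'_i=\sum_{\bm a\in\mathcal V_i}\phi_{\bm a}(\bm v,\bm w),\qquad
 w'_i=\sum_{\bm a\in\mathcal V_i}\psi_{\bm a}(\bm v,\bm w)\qquad(0\le i\le d).
\]
Suppose that $\bm w=\lambda\bm v$ and $v_0>0$, and write $t=\bm a\cdot\bm v$. We need three cases.
\begin{itemize}
\item If $t<0$, every term in \eqref{eq:phi} and \eqref{eq:psi} is zero.
\item If $0\le\lambda t\le v_0$, only the first terms can be nonzero, so $\phi_{\bm a}=t$ and $\psi_{\bm a}=\lambda t$.
\item If $\lambda t>2v_0$, then $(\lambda-1)t\ge\lambda t/2>v_0$. Every argument of $\sigma$ is positive, and the terms cancel to give $\phi_{\bm a}=\psi_{\bm a}=0$.
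\end{itemize}
Let $\bm B\in\mathcal S$ and let $\bm v\in\bm B\R_+^{d+1}$ be nonzero. By Lemma~\ref{lem:select}, row $i$ of $\bm B^{-1}$ lies in $\mathcal V_i$ and falls under the second case. Every other member of $\mathcal V_i$ falls under the first or the third. Therefore
\begin{equation}\label{eq:branch}
 \Phi(\bm v,\lambda\bm v)=(\bm B^{-1}\bm v,\ \lambda\bm B^{-1}\bm v).
\end{equation}

\emph{Step 2: the network.}
Call a linear form in $(\bm v,\bm w)$ \emph{admissible} if its coefficients are integers of absolute value at most $3Km$. For each $\bm a$, five distinct forms occur as arguments of $\sigma$ in \eqref{eq:phi} and \eqref{eq:psi}, and all are admissible. For $\bm x$ with positive coordinates, put
\[
 (\bm v^{(1)},\bm w^{(1)})=(\tilde{\bm x},\lambda\tilde{\bm x}),\qquad
 (\bm v^{(l+1)},\bm w^{(l+1)})=\Phi(\bm v^{(l)},\bm w^{(l)}).
\]
We maintain the following property for $1\le l\le L-2$: on such inputs, each admissible form in $(\bm v^{(l)},\bm w^{(l)})$ equals a fixed linear combination of the nodes of layer $l$ with integer weights in $[-M,M]$.
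\begin{itemize}
\item \textbf{Layer $1$.} Take $6Km^{d+1}$ copies of each of $\sigma(1),\sigma(x_1),\dots,\sigma(x_d)$. An admissible form in $(\tilde{\bm x},\lambda\tilde{\bm x})$ is a form in $\tilde{\bm x}$ with integer coefficients of absolute value at most $3Km(1+\lambda)\le6Km^{d+1}$. So the property holds.
\item \textbf{Layers $l=2,\dots,L-2$.} For each $\bm a\in\mathcal V$, take $\lceil9Km/M\rceil$ copies of each of the five ReLU nodes in \eqref{eq:phi} and \eqref{eq:psi}, evaluated at $(\bm v^{(l-1)},\bm w^{(l-1)})$. They can be computed by the property for layer $l-1$. Each $\bm a$ lies in at most one $\mathcal V_i$. Hence an admissible form in $(\bm v^{(l)},\bm w^{(l)})$ gives each of these five nodes an integer coefficient of absolute value at most $3Km+2\cdot3Km=9Km$. So the property holds for layer $l$.
\item \textbf{Layers $L-1$ and $L$.} Layer $L-1$ has the nodes $\sigma(\bm a\cdot\bm v^{(L-2)})$, $\bm a\in\mathcal V$. The output $F$ is their sum.
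\end{itemize}
Since $|\mathcal V|\le(3Km)^{d+1}$, every hidden layer has at most
\begin{equation}\label{eq:width}
 K'\max\{m^{d+1},\ m^{d+2}/M\}
\end{equation}
nodes, where $K'\ge1$ depends only on $d$.

\emph{Step 3: the number of regions.}
Let $\Omega$ be the open positive orthant. Each $\bm B\in\mathcal S$ has positive entries, so $\bm B\R_+^{d+1}\setminus\{\bm0\}\subset\Omega$. By Lemma~\ref{lem:select}, any nonzero point of $\bm B\R_+^{d+1}$ determines all rows of $\bm B^{-1}$. Hence two different cones $\bm B\R_+^{d+1}$ meet only at the origin. In particular, the cones $\bm B\Omega$ are pairwise disjoint subsets of $\Omega$.

The cone $\bm B\R_+^{d+1}=\{\bm u:\bm B^{-1}\bm u\ge\bm0\}$ is full-dimensional, and the rows of $\bm B^{-1}$ lie in $\mathcal V$. It therefore contains a chamber of $\mathcal V$. This gives $|\mathcal S|$ distinct chambers whose nonzero points lie in $\Omega$.

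If $\tilde{\bm x}\in\bm B_1\cdots\bm B_k\Omega$, then $k$ applications of \eqref{eq:branch} give $\bm v^{(L-2)}=\bm B_k^{-1}\cdots\bm B_1^{-1}\tilde{\bm x}$. Thus \eqref{eq:fold} holds, and Lemma~\ref{lem:count} yields
\begin{equation}\label{eq:many}
 |\mathcal L(F)|\ge|\mathcal S|^{k+1}\ge\bigl(c_1m^{d(d+1)}\bigr)^{L-2}.
\end{equation}

\emph{Step 4: the choice of $m$.}
Put
\[
 \Gamma=\min\{n^d,(nM)^\alpha\},\qquad
 \mu=\min\bigl\{(n/K')^{1/(d+1)},\ (nM/K')^{1/(d+2)}\bigr\}.
\]
Then $\mu^{d(d+1)}\ge(K')^{-d}\Gamma$. If $\mu\ge K+1$, take $m=\lfloor\mu\rfloor\ge\mu/2$. Then \eqref{eq:width} is at most $n$, and \eqref{eq:many} gives the claim for any $c\le c_12^{-d(d+1)}(K')^{-d}$. If $\mu<K+1$, then $\Gamma\le(K')^d(K+1)^{d(d+1)}$. Taking $c$ no larger than the reciprocal of this number makes $c\Gamma\le1$, and the claim is trivial.
\end{proof}

\begin{proof}[Proof of the upper bound]
The first term of the minimum comes from Proposition~\ref{prop:real}. For the second, take any NN with integer weights in $[-M,M]$. Replace each input $x_i$ by $u_i$ and each bias $b$ by $bu_0$. Every node becomes a function of $\bm u\in\R^{d+1}$ that takes its original value at $\bm u=\tilde{\bm x}$.

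For a polytope $P$, let $h_P(\bm u)=\max_{\bm y\in P}\bm y\cdot\bm u$. Let $\mathcal H(r)$ be the set of functions $h_P-h_{P'}$, where $P$ and $P'$ are nonempty lattice polytopes in $[-r,r]^{d+1}$. This set is closed under negation. With $P+P'$ denoting the Minkowski sum, we have
\[
 h_P+h_{P'}=h_{P+P'},\qquad \sigma(h_P-h_{P'})=h_{\operatorname{conv}(P\cup P')}-h_{P'}.
\]
Hence $\mathcal H(r)+\mathcal H(r')\subset\mathcal H(r+r')$, and $\sigma$ maps $\mathcal H(r)$ into itself. By induction, the nodes of layer $l$ lie in $\mathcal H(r_l)$, where $r_1=M$ and $r_{l+1}=nMr_l+M$. As $nM\ge2$, we have $r_l\le2M(nM)^{l-1}$.

Let $P_1,\dots,P_{2n}$ be the polytopes representing the $n$ nodes of layer $L-1$, and let $P_0=[-1,1]^{d+1}$. The sum $Z=P_0+\dots+P_{2n}$ is a full-dimensional lattice polytope. It lies in $[-\rho,\rho]^{d+1}$, where $\rho=1+2nr_{L-1}\le5(nM)^{L-1}$. By Proposition~\ref{prop:andrews}, its number of vertices is at most
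\begin{equation}\label{eq:vertices}
 \kappa_{d+1}\bigl((2\rho)^{d+1}\bigr)^{d/(d+2)}\le\kappa_{d+1}10^\alpha(nM)^{\alpha(L-1)}.
\end{equation}
For each vertex $\bm z$ of $Z$, let $X_{\bm z}=\{\bm x:h_Z(\tilde{\bm x})=\bm z\cdot\tilde{\bm x}\}$. These sets are closed and convex, and they cover $\R^d$. Write $\bm z=\sum_j\bm y_j$ with $\bm y_j\in P_j$. The inequalities $h_{P_j}(\tilde{\bm x})\ge\bm y_j\cdot\tilde{\bm x}$ add up to an equality on $X_{\bm z}$, so each is an equality there. Thus every node of layer $L-1$ is affine on $X_{\bm z}$, and so is the output. By the covering observation in Section 2, \eqref{eq:vertices} bounds the number of linear regions.
\end{proof}

\begin{remark}
For $d=1,2,3$, the exponent per layer is $2/3$, $3/2$, $12/5$, whereas Proposition~\ref{prop:nkm} gives $1/2$, $1$, $3/2$. Since $\alpha\ge2d/3$, we have $\alpha(L-2)>d(L'-1)/2$ for all $d\ge1$ and $L\ge6$. The proof of the upper bound is unchanged if some nodes use the identity activation, so mixing the two activations cannot raise the exponent further.
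\end{remark}

\begin{remark}
Theorem~\ref{thm:main} and Proposition~\ref{prop:real} determine the cost of ternary weights. If $cN^\alpha\ge(n+1)^d$, then $R_1(N,L+1)\ge R_\R(n,L)$ for all $L$. So one extra layer and a width $N$ of order $n^{(d+2)/(d+1)}$ suffice to match the true maximum for real weights. Conversely, if $R_1(N,L+1)\ge R_\R(n,L)$ for all $L$, then $CN^{\alpha L}\ge p^{d(L-1)}$ for all $L$, which forces $N\ge\lfloor n/d\rfloor^{(d+2)/(d+1)}$. At equal width, let $L^*$ be the least depth with $R_1(n,L^*)\ge R_\R(n,L)$. Taking logarithms in the same bounds shows that $L^*/L\to(d+2)/(d+1)$ as $n,L\to\infty$.
\end{remark}

\begin{remark}
By \eqref{eq:general}, the growth factor for integer weights in $[-M,M]$ has order $\min\{n^d,(nM)^\alpha\}$. The two terms agree at $M=n^{1/(d+1)}$. For fixed $d$, therefore, $\frac1{d+1}\log_2n+O(1)$ bits per integer weight are necessary and sufficient to attain the real-weight growth factor up to a constant.
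\end{remark}

The lower bound of Theorem~\ref{thm:main} is useful only when $n$ is very large compared with $d$. The next bound gives up $2/(d+2)$ in the exponent per layer and has no hidden constant. It runs the Euclidean algorithm on the pair $(x_d,1)$, and uses the remainders as thresholds for folding the other $d-1$ inputs.

\begin{theorem}[An explicit lower bound for ternary ReLU Regression NNs]\label{thm:explicit}
Let $d\ge2$, $L\ge3$ and $q=\lfloor n/(2(d+1))\rfloor$. Then
\[
 R_1(n,L)\ge q^{(d-1)(L-2)+1}.
\]
\end{theorem}

\begin{proof}
We may assume $q\ge1$. Consider the sawtooth
\[
 S(t,s)=\sigma(t)+2\sum_{i=1}^{q-1}(-1)^i\sigma(t-is).
\]
For $s>0$, $0\le i<q$ and $is\le t\le(i+1)s$, it equals $t-is$ if $i$ is even, and $(i+1)s-t$ if $i$ is odd. Put
\begin{align*}
 \Psi(\bm z)&=\bigl(z_d-qz_0,\ S(z_1,z_0),\dots,S(z_{d-1},z_0),\ z_0\bigr),\\
 \Omega&=\{\bm u:u_0>0,\ 0<u_j<u_d\text{ for }1\le j<d\}.
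\end{align*}
For each $(i_1,\dots,i_{d-1})\in\{0,\dots,q-1\}^{d-1}$, define an invertible linear map $\bm z=\bm B\bm u$ by
\[
 z_0=u_d,\qquad z_d=u_0+qu_d,\qquad
 z_j=\begin{cases}i_ju_d+u_j,&i_j\text{ even},\\(i_j+1)u_d-u_j,&i_j\text{ odd}\end{cases}\quad(1\le j<d).
\]
Let $\mathcal S$ be the set of these $q^{d-1}$ maps. If $\bm u\in\Omega$, then $z_0>0$ and $0\le i_jz_0<z_j<(i_j+1)z_0\le qz_0<z_d$. Hence the cones $\bm B\Omega$ are pairwise disjoint subsets of $\Omega$, and $\Psi(\bm B\bm u)=\bm u$.

Let $\mathcal V$ consist of the coefficient vectors of the $d(q+1)$ forms
\[
 u_j-iu_0\quad(1\le j<d,\ 1\le i\le q+1),\qquad u_d-iu_0\quad(q+2\le i\le2q+2).
\]
For integers $1\le e_j\le q$ $(j<d)$ and $q+2\le e_d\le2q+1$, the inequalities $e_ju_0\le u_j\le(e_j+1)u_0$ $(1\le j\le d)$ define a chamber. Its nonzero points satisfy $u_0>0$ and $0<u_j\le(q+1)u_0<u_d$ for $1\le j<d$, so they lie in $\Omega$. There are $q^d$ such chambers.

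It remains to realize \eqref{eq:fold} with $k=L-3$. Say that a layer \emph{stores} $\bm z$ if it has $2q+2$ nodes equal to $z_0$, one node equal to $z_d$, and, for each $1\le j<d$, a separate block of nodes whose sum with fixed signs is $z_j$. Let $\tilde{\bm x}\in\bm B_1\cdots\bm B_k\Omega$.
\begin{itemize}
\item \textbf{Layer $1$} stores $\tilde{\bm x}$, using $2q+2$ copies of $\sigma(1)$ and the nodes $\sigma(x_1),\dots,\sigma(x_d)$.
\item \textbf{Layers $2,\dots,L-2$.} Suppose that the previous layer stores $\bm z$. Take $2q+2$ copies of $\sigma(z_d-qz_0)$ and one node $\sigma(z_0)$. For each $1\le j<d$, take one node $\sigma(z_j)$ and two copies of $\sigma(z_j-iz_0)$ for each $1\le i<q$. All these nodes need only ternary weights. Here $\bm z$ lies in some $\bm B\Omega$, so $z_0$ and $z_d-qz_0$ are positive, and the new layer stores $\Psi(\bm z)=\bm B^{-1}\bm z$.
\item \textbf{Layers $L-1$ and $L$} compute $G_{\mathcal V}$ of the vector stored in layer $L-2$, again with ternary weights.
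\end{itemize}
Layers $1,\dots,L-2$ have at most $2q+3+(d-1)(2q-1)=2dq+4-d\le2(d+1)q\le n$ nodes each. Layer $L-1$ has $d(q+1)\le n$ nodes. Lemma~\ref{lem:count} now gives at least $q^dq^{(d-1)(L-3)}=q^{(d-1)(L-2)+1}$ linear regions.
\end{proof}

\begin{remark}
Theorem~\ref{thm:explicit} has the same base $q$ as Proposition~\ref{prop:nkm}, and
\[
 (d-1)(L-2)+1=\tfrac12d(L-1)+\tfrac12(d-2)(L-3).
\]
At every width, it therefore gains a factor of at least $q^{(d-2)(L-3)/2}$ over that proposition, with ReLU in all hidden layers.
\end{remark}

\section{Conclusion and Future Work}

For a fixed number $d$ of inputs, the maximum number of linear regions of a ternary ReLU Regression NN grows by a factor of order $n^{d(d+1)/(d+2)}$ per layer. By this measure, wide and deep ternary NNs are strictly less expressive than NNs with real weights. The difference is made up by a factor $1+1/(d+1)$ in depth, which is close to $1$ when there are many inputs.

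Some questions remain. The powers of $n$ in the two bounds of \eqref{eq:ternary} differ by the contribution of one layer, so we have not determined the exact power for each fixed depth. We have not optimized the dependence of $c$ and $C$ on $d$. The upper bound uses the integrality of the biases as well as of the other weights, and does not cover real biases or real scaling factors between layers. Finally, our constructions use exact arithmetic on very small signals. It would be useful to know how many regions survive when the activations are rounded, and how many appear in trained networks.

\begin{thebibliography}{99}
\bibitem[Andrews(1963)]{andrews} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.}, 106:270--279, 1963.
\bibitem[B\'ar\'any and Larman(1998)]{barany} I.~B\'ar\'any and D.~G. Larman. The convex hull of the integer points in a large ball. \emph{Math. Ann.}, 312:167--181, 1998.
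\bibitem[Beknazaryan(2021)]{beknazaryan} A.~Beknazaryan. Function approximation by deep neural networks with parameters $\{0,\pm\frac12,\pm1,2\}$. arXiv:2103.08659, 2021.
\bibitem[Charisopoulos and Maragos(2018)]{charisopoulos} V.~Charisopoulos and P.~Maragos. A tropical approach to neural networks with piecewise linear activations. arXiv:1805.08749, 2018.
\bibitem[Ding et~al.(2019)]{ding} Y.~Ding, J.~Liu, J.~Xiong, and Y.~Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. In \emph{ICLR}, 2019.
\bibitem[Haase et~al.(2023)]{haase} C.~Haase, C.~Hertrich, and G.~Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. In \emph{ICLR}, 2023.
\bibitem[Hubara et~al.(2016)]{hubara} I.~Hubara, M.~Courbariaux, D.~Soudry, R.~El-Yaniv, and Y.~Bengio. Binarized neural networks. In \emph{NIPS}, 2016.
\bibitem[Jarn\'ik(1926)]{jarnik} V.~Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.}, 24:500--518, 1926.
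\bibitem[Lenstra et~al.(1982)]{lll} A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 261:515--534, 1982.
\bibitem[Ma et~al.(2024)]{ma} S.~Ma et~al. The era of 1-bit LLMs: All large language models are in 1.58 bits. arXiv:2402.17764, 2024.
\bibitem[Mont\'ufar et~al.(2014)]{montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NIPS}, 2014.
\bibitem[Nakahara et~al.(2025)]{nakahara} Y.~Nakahara, M.~Kobayashi, and T.~Matsushima. A lower bound for the number of linear regions of ternary ReLU regression neural networks. arXiv:2507.16079, 2025.
\bibitem[Ou et~al.(2024)]{ou} W.~Ou, P.~Schenkel, and H.~B\"olcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.
\bibitem[Raghu et~al.(2017)]{raghu} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.
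\bibitem[Serra et~al.(2018)]{serra} T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam. Bounding and counting linear regions of deep neural networks. In \emph{ICML}, 2018.
\bibitem[Stargalla et~al.(2025)]{stargalla} M.~Stargalla, C.~Hertrich, and D.~Reichman. The computational complexity of counting linear regions in ReLU neural networks. arXiv:2505.16716, 2025.
\bibitem[Zhang et~al.(2018)]{zhang} L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \emph{ICML}, 2018.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:select}}\label{app}

We first produce many unimodular matrices by a standard argument from the geometry of numbers. We use one classical fact: every lattice of determinant $1$ in $\R^{d+1}$ has a basis whose Euclidean lengths have product at most $2^{d(d+1)/4}$. A bound of this kind is due to Hermite, and this constant is in \citet[Proposition 1.6]{lll}.

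\begin{lemma}[Unimodular matrices with small inverses]\label{lem:many}
There is an integer $K\ge1$, depending only on $d$, such that for every integer $m\ge1$ at least $m^{d(d+1)}/(2(2K)^d)$ unimodular matrices $\bm B=(B_{ij})_{0\le i,j\le d}$ satisfy the following conditions.
\begin{itemize}
\item[(a)] $m^d\le B_{0j}\le Km^d$ for all $j$.
\item[(b)] There is $\bm\xi\in[1,2]^d$ such that $|B_{ij}-\xi_iB_{0j}|\le K/m$ for all $i\ge1$ and all $j$.
\item[(c)] Every entry of $\bm B^{-1}$ has absolute value at most $Km$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:many}]
For $\bm\xi\in[1,2]^d$, define a matrix $\bm T_{\bm\xi}$ of determinant $1$ by
\[
 \bm T_{\bm\xi}\bm z=\bigl(m^{-d}z_0,\ m(z_1-\xi_1z_0),\dots,m(z_d-\xi_dz_0)\bigr)^\top.
\]
Call $\bm\xi$ \emph{good} if $\|\bm T_{\bm\xi}\bm z\|_\infty>1/4$ for every nonzero $\bm z\in\Z^{d+1}$. A vector violating this inequality has $z_0\ne0$, so after a change of sign it has $1\le z_0\le m^d/4$. For each such $z_0$, the set of $\xi_i\in[1,2]$ for which $\xi_iz_0$ is within $1/(4m)$ of an integer has measure $1/(2m)$. The points that are not good therefore have measure at most $(m^d/4)(2m)^{-d}<1/2$.

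Fix a good $\bm\xi$, and take a basis $\bm y_0,\dots,\bm y_d$ of $\bm T_{\bm\xi}\Z^{d+1}$ as in the fact above. Each basis vector is longer than $1/4$, so each has length at most $A_0=4^d2^{d(d+1)/4}$. Expand the determinant of the basis along row $0$. By Hadamard's inequality, the cofactors have absolute value at most $A_0^d$. Hence some $\bm y_j$ has $0$-th coordinate of absolute value at least $1/H$, where $H=\lceil(d+1)A_0^d\rceil$. After reordering and changing signs, this vector is $\bm y_0$ and all $0$-th coordinates are nonnegative.

Replace $\bm y_j$ by $\bm y_j+H\bm y_0$ for each $j\ge1$, and then add the new $\bm y_1$ to $\bm y_0$. The result is again a basis. Let $\bm Y$ be the matrix with these columns. Every entry in row $0$ of $\bm Y$ is at least $1$, and every entry of $\bm Y$ has absolute value at most $A_1=(H+2)A_0$.

The matrix $\bm B=\bm T_{\bm\xi}^{-1}\bm Y$ is unimodular. Put $K=\lceil2(d+1)!\,A_1^d\rceil\ge A_1$. Conditions (a) and (b) follow from $\bm T_{\bm\xi}\bm B=\bm Y$. In absolute value, the entries of $\bm Y^{-1}$ are at most $d!\,A_1^d$, and those of $\bm T_{\bm\xi}$ are at most $2m$. So (c) follows from $\bm B^{-1}=\bm Y^{-1}\bm T_{\bm\xi}$.

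Finally, if $\bm B$ arises from $\bm\xi$, then $|\xi_i-B_{i0}/B_{00}|\le Km^{-(d+1)}$ for all $i\ge1$. The points $\bm\xi$ giving one matrix thus lie in a cube of volume $(2K)^dm^{-d(d+1)}$. These cubes cover the good points, which have measure at least $1/2$. The count follows.
\end{proof}

We now show that each of these matrices conflicts with only a bounded number of vectors. A random choice of the sets $\mathcal V_i$ then works for a constant fraction of the matrices.

\begin{proof}[Proof of Lemma \ref{lem:select}]
Take $K$ from Lemma~\ref{lem:many}, let $m>K$, and let $\mathcal B$ be the finite set of unimodular matrices satisfying (a)--(c). Their entries are at least $m^d-K/m>0$. Fix $\bm B\in\mathcal B$, and let $\bm\xi$ be as in (b). For $\bm v=\bm B\bm u$ with $\bm u\in\R_+^{d+1}\setminus\{\bm0\}$, condition (a) gives
\begin{equation}\label{eq:small}
 v_0\ge\lambda\|\bm u\|_1>0.
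\end{equation}
Row $i$ of $\bm B^{-1}$, which we call $\bm a^{(i)}$, lies in $\mathcal V$ by (c). Since $\bm a^{(i)}\cdot\bm v=u_i$, it satisfies
\begin{equation}\label{eq:rows}
 0\le\lambda\,\bm a^{(i)}\cdot\bm v\le v_0.
\end{equation}

Let $I(\bm B)$ be the set of $\bm a\in\mathcal V$ that satisfy \eqref{eq:window} for at least one nonzero $\bm v\in\bm B\R_+^{d+1}$. It contains the $d+1$ distinct vectors $\bm a^{(i)}$. We bound its size. Let $\bm a\in I(\bm B)$, with \eqref{eq:window} holding at $\bm v=\bm B\bm u$, and put $\tau=a_0+\sum_{i\ge1}a_i\xi_i$. By (b) and $\|\bm a\|_\infty\le Km$,
\begin{equation}\label{eq:tube}
 (\bm B^\top\bm a)_j=\tau B_{0j}+e_j,\qquad|e_j|\le dK^2\qquad(0\le j\le d).
\end{equation}
Multiplying by $u_j$ and summing gives $\bm a\cdot\bm v=\tau v_0+\bm e\cdot\bm u$. By \eqref{eq:window} and \eqref{eq:small},
\[
 |\tau|v_0\le\frac{2v_0}{\lambda}+dK^2\|\bm u\|_1\le\frac{(2+dK^2)v_0}{\lambda}.
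\]
Substituting this bound on $\tau$ into \eqref{eq:tube} and using (a), we obtain
\[
 \|\bm B^\top\bm a\|_\infty\le A_2:=K(2+dK^2)+dK^2.
\]
The map $\bm a\mapsto\bm B^\top\bm a$ is injective and takes integer values. Hence $|I(\bm B)|\le J:=(2A_2+1)^{d+1}$, a number depending only on $d$.

Give each vector of $\mathcal V$ a label chosen independently and uniformly from $\{0,\dots,d,*\}$, and let $\mathcal V_i$ be the set of vectors with label $i$. Put $\bm B$ in $\mathcal S$ if each $\bm a^{(i)}$ has label $i$ and all other members of $I(\bm B)$ have label $*$. This happens with probability at least $(d+2)^{-J}$. By linearity of expectation, some labeling gives
\[
 |\mathcal S|\ge(d+2)^{-J}|\mathcal B|\ge c_1m^{d(d+1)},\qquad c_1=\frac{(d+2)^{-J}}{2(2K)^d}.
\]
For $\bm B\in\mathcal S$ we have $I(\bm B)\cap\mathcal V_i=\{\bm a^{(i)}\}$ for every $i$. Together with \eqref{eq:rows}, this is the required property.
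\end{proof}

\end{document}
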